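# Ockham Efficiency in Every Solvable Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly's Ockham efficiency theorem identifies the efficient solutions of an inference problem with those that select only the simplest answer and keep it while it remains simplest. The theorem rests on four regularity axioms, and its strong, stable form also requires a uniquely simplest answer at every stage. This paper removes all five assumptions. Every solvable problem has a system of empirical effects for which the strong form holds, with the same costs and the same standard of efficiency. The effects can be made invariant under recoding exactly when the problem has a symmetric solution. On a separable metrizable space, complexity can also be assigned to the points themselves, independently of how the data arrive. The irredundant orderings that support the theorem there are characterized by one topological equation. The equation can be satisfied iff the problem is solvable, and on a complete space the ordering is then unique.

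## 1 The Scope Puzzle

Why should a preference for simple theories help in finding a truth that may be complex? Kelly (2007) answers that it minimizes errors, retractions, and the times of retractions, in the worst case over each class of equally complex worlds. But does that answer apply to inductive inference as such, or only to well-behaved problems?

Kelly's general theorem assumes four axioms. Forcibility of answer patterns must be well-founded, acyclic, and monotone, and a strongly Ockham solution must exist. A solution is then always efficient iff it is always stalwart and strongly Ockham (his corollary 3). If the problem is also *nested*, so that some answer is uniquely simplest at each stage, the equivalence holds from any stage onward and every violation is beaten in every complexity class (his corollary 2 and proposition 4). His first three open problems are to weaken the axioms as far as possible, to decide whether the complexity measure is unique, and to extend the theory to separable metrizable spaces.

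Related results also restrict the problem. Kelly and Mayo-Wilson (2010) admit stochastic methods, for problems about finite sets of effects with "no short paths". Luo and Schulte (2006) characterize mind-change optimal language learners by accumulation order (cf. also Kelly 2002). That approach requires an ordinal bound on retractions, which even the problem of counting effects lacks. Kelly, Genin, and Lin (2016) and Genin and Kelly (2019) derive topological razors from different criteria, the avoidance of cycles and of unnecessary reversals, which not every solvable problem allows one to meet. Baltag, Gierasimczuk, and Smets (2016) show that every solvable problem can be solved by conditioning on a total preorder, but their theorem concerns convergence and does not address efficiency.

This paper addresses Kelly's three problems. Section 4 proves the conclusion of his nested theorem for every solvable problem. Section 5 determines which razors can be vindicated in that way. Section 7 gives the topological theory and an exact criterion for uniqueness.

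The definition of an effect has to change, since Kelly's own examples show that the conclusion can fail under his definition. The new effects are constructed from an arbitrary solution. In every problem that satisfies his axioms they can be made invariant under recoding, as his are. In some other problems an arbitrary choice is provably unavoidable. Proofs are in the appendices.

## 2 Problems and Their Costs

A *problem* $(K,\Pi)$ consists of a non-empty set $K$ of infinite input sequences, the *worlds*, and a partition $\Pi$ of $K$ into *answers*. The answer true in $w$ is $T_w$. Finite initial segments of worlds are *nodes*. For a node $e$, let $|e|$ be its length, $e_-$ its immediate predecessor, and $K_e$ the set of worlds extending it. The sets $K_e$ are a clopen base for a topology on $K$. "After $e$" always means strictly after.

A *strategy* $\sigma$ maps nodes to answers or to '?'. By convention $\sigma(e_-)=\text{?}$ when $e$ is empty. A *solution* is a strategy that converges to $T_w$ along each world $w$. Strategy $\sigma$ *retracts* at $e$ iff $\sigma(e_-)$ is an answer and $\sigma(e)\ne\sigma(e_-)$.

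The *cost* of a solution in $w$ is
$$\lambda(\sigma,w)=(q;\,t_1,t_2,\ldots).$$
Here $q$ is the number of stages at which $\sigma$ gives a false answer, and $t_i$ is the stage of the $i$th retraction counted from the last, or $0$ if there are fewer than $i$. For non-empty $C\subseteq K$, let $\lambda(\sigma,C)$ be the coordinatewise supremum over $C$, with entries $\le\omega$. Vectors are compared coordinatewise, and $<$ means $\le$ and unequal. These are Kelly's Pareto order and worst-case bounds, with the retraction times listed backwards.

## 3 Effects and Efficiency

A *classification* assigns to each node $e$ a family of non-empty subsets of $K_e$, the *classes at* $e$. A *rival* of solution $\sigma$ at $e$ is a solution that agrees with $\sigma$ on all proper initial segments of $e$. Then $\sigma$ is:

- *efficient* at $e$ iff $\lambda(\sigma,C)\le\lambda(\sigma',C)$ for every rival $\sigma'$ and every class $C$ at $e$;
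- *weakly beaten* at $e$ iff some rival does at least as well on every class at $e$ and strictly better on one;
- *strongly beaten* at $e$ iff some rival does strictly better on every class at $e$.

A *system of effects* is a set of non-empty nodes such that each world passes through only finitely many of them and each node extends to a world with no later effect. Define
$$C_e(n)=\{w\in K_e:\text{exactly } n \text{ effects occur along } w \text{ after } e\}.$$
The classes at $e$ are the non-empty sets $C_e(n)$. Answer $A$ is *uniquely simplest* at $e$ iff $C_e(0)\subseteq A$. The *razor* of the system is the strategy that gives the uniquely simplest answer if there is one, and '?' otherwise.

Say that $\sigma$ *obeys* a strategy $\tau$ at $e$ iff:

1. $\sigma(e)\in\{\tau(e),\text{?}\}$;
2. if $\sigma(e_-)=\tau(e)\in\Pi$, then $\sigma(e)=\tau(e)$.

When $\tau$ is the razor, these conditions say that $\sigma$ is *strongly Ockham* and *stalwart* at $e$, respectively.

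## 4 Efficiency without Regularity Assumptions

**Proposition 1 (general Ockham efficiency theorem)** *Every solvable problem has a system of effects with the following properties.*

1. *The razor is a solution, so a stalwart, strongly Ockham solution exists.*
2. *Every solution that is stalwart and strongly Ockham from $e$ onward is efficient from $e$ onward.*
3. *Every solution that violates either principle at $e$ is strongly beaten at $e$.*
4. *On each non-empty $C_e(n)$, the least worst-case number of retractions after $e$ that a solution can achieve is exactly $n$.*

Efficiency excludes weak beating, and strong beating implies weak beating. Hence:

**Corollary 1 (efficiency characterization)** *For that system of effects, every solution $\sigma$, and every node $e$, the following are equivalent:*

1. *$\sigma$ is stalwart and strongly Ockham from $e$ onward;*
2. *$\sigma$ is efficient from $e$ onward;*
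3. *$\sigma$ is never weakly beaten from $e$ onward;*
4. *$\sigma$ is never strongly beaten from $e$ onward.*

Kelly requires that simplicity not depend on how the data are coded. A *recoding* is an automorphism of the tree of nodes that carries $K$ onto $K$ and answers onto answers. Given a group $G$ of recodings, call $\sigma$ *$G$-symmetric* iff $\sigma(ge)=g\sigma(e)$ for all $g\in G$ and all $e$, where $g\text{?}=\text{?}$. Call $\sigma$ *symmetric* iff this holds for the group of all recodings.

**Proposition 2 (invariance)** *The system of effects in proposition 1 can be chosen $G$-invariant iff the problem has a $G$-symmetric solution. If there is no such solution, no $G$-invariant system of effects admits a strongly Ockham solution at all.*

So if invariance is demanded, the weakest possible replacement for the five assumptions is the existence of a symmetric solution. Under Kelly's axioms, his own razor is one.

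There are many other cases. Let $\Gamma$ be any non-empty family of finite sets of events. Suppose that the events in some $S\in\Gamma$ appear at arbitrary times, and that the question is to identify $S$. Answer with the least member of $\Gamma$ compatible with the data if there is one, and with '?' otherwise. This solution is symmetric, because $S\subseteq S'$ iff the answer $S$ lies in the closure of the answer $S'$. No condition on short paths is needed. When $\Gamma$ contains all finite subsets of a denumerable set, this is Kelly's effect accounting problem, and the construction returns his razor.

On the other hand, let $K$ consist of the binary sequences with finitely many ones, and ask whether their number is even. Flipping the next input position is a recoding that fixes the current node and exchanges the answers. So no solution is symmetric. Proposition 1 still applies, but the effects must break a symmetry.

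## 5 Which Razors Can Be Vindicated?

For $C\subseteq K$, define
$$\partial C=\{w\in K: w\in\overline{C-T_w}\}.$$
Thus $w\in\partial C$ iff arbitrarily close to $w$ there are worlds of $C$ in which a different answer is true. The *depth* of non-empty $C$ is $\sup\{n<\omega:\partial^nC\neq\emptyset\}$.

The operator $\partial$ is monotone. It is also local: $U\cap\partial C=U\cap\partial(C\cap U)$ for open $U$, and $\partial(C\cap K_e)=K_e\cap\partial C$. If $C$ is closed, then $\partial C$ is the closed subset of $C$ left after deleting the points near which the answer is constant on $C$. On closed sets it is the derivative familiar from Hausdorff's difference hierarchy and Hertling's levels of discontinuity (cf. de Brecht 2013).

On a class of infinite depth, every solution has worst-case cost $(\omega;\omega,\omega,\ldots)$, by lemma 1. Such classes distinguish no solutions. Accordingly, a classification *vindicates* solution $\tau$ iff for each $e$:

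- **(V1)** every solution that obeys $\tau$ from $e$ onward is efficient at $e$;
- **(V2)** every solution that disobeys $\tau$ at $e$ has a rival that does strictly better on every class at $e$ of finite depth.

Let $C\subseteq K_e$ have finite depth $n$. Say that $\tau$ *fits* $C$ at $e$ iff:

- **(F1)** $\tau$ retracts at most $n$ times after $e$ in each world of $C$;
- **(F2)** no answer other than $\tau(e)$ includes $\partial^nC$.

**Proposition 3 (vindication criterion)** *A classification vindicates solution $\tau$ iff, at each node, $\tau$ fits every class of finite depth.*

The classification can be eliminated from this criterion. Write $K^n=\partial^nK$, and let $d(e)\le\omega$ be the depth of $K_e$. For a solution $\tau$, put
$$Q_e(n)=\{w\in K^n\cap K_e:\tau\text{ does not retract after } e \text{ along } w\}.$$
Call $\tau$ *taut* iff for each $e$:

- **(T1)** for each finite $n\le d(e)$, the set $Q_e(n)$ is non-empty and is included in no answer other than $\tau(e)$;
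- **(T2)** $\tau$ retracts at most $d(e)$ times after $e$ in each world of $K_e$.

**Proposition 4 (characterization of razors)** *For a solution $\tau$, the following are equivalent:*

1. *$\tau$ is taut;*
2. *$\tau$ is the razor of a system of effects with the properties in proposition 1;*
3. *$\tau$ is vindicated by some classification whose classes of finite depth at each $e$ cover $K_e$.*

*If $d(e)$ is finite, all taut solutions agree at $e$: they give answer $A$ iff $K^{d(e)}\cap K_e\subseteq A$.*

The last rule is the analogue of Luo and Schulte's rule of highest accumulation order. The difficulty in proposition 1 lies at the nodes with $d(e)=\omega$, where a highest order need not exist. Lemma 5 shows how to make any solution taut there as well.

In non-nested problems the resulting razor can differ from Kelly's. In his curtain example, the first input reveals whether a marble emitter is present. The question is whether there is one and how many marbles it will emit. Start with the solution that waits for the curtain and then counts. The construction makes "an emitter, but no marbles" uniquely simplest at the outset, and it counts the discovery that there is no emitter as an effect. Kelly treats those two answers as tied, and his beating is then only weak.

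## 6 Stochastic Rivals

Randomization does not lower the number of retractions. A *stochastic solution* gives answer $A$ at $e$ with chance $p_e(A)$, and satisfies $p_{w|i}(T_w)\to1$ in each world $w$. Its *retractions in chance* after $e$ along $w$ are
$$\sum_{i\ge|e|}\ \sum_{A\in\Pi}\max\{0,\ p_{w|i}(A)-p_{w|(i+1)}(A)\}.$$
This quantity is a lower bound on the expected number of retractions. The argument of Kelly (2007, section 6) and of Kelly and Mayo-Wilson (2010) now applies to every solvable problem.

**Proposition 5 (stochastic lower bound)** *Take the effects of proposition 1, and let $C_e(n)\ne\emptyset$. The worst-case retractions in chance after $e$ of any stochastic solution over $C_e(n)$ are at least $n$. They are at least $n+p_e(A)$ for each answer $A$ that is not uniquely simplest at $e$.*

## 7 Simplicity in Metrizable Spaces

The degree of a polynomial does not depend on the order in which its values are measured. Can complexity always be attached to the underlying possibility in that way?

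Let $X$ be a non-empty separable metrizable space, partitioned into answers, and define $\partial$ on $X$ as before. A *presentation* is a set $K$ of input sequences with a continuous, open surjection $\varphi:K\to X$. Answers are pulled back along $\varphi$, and $X_e=\varphi(K_e)$ is the information available at $e$. Since $\varphi^{-1}$ commutes with closure, it commutes with $\partial$.

Each base for $X$ yields a presentation. Its worlds are the non-increasing sequences of basic sets that form a neighborhood base at a point, and $\varphi$ returns that point. Then $X_e$ is the last entry of $e$, or $X$ if $e$ is empty. The *full presentation* uses the base of all non-empty open sets.

A *grading* is a total preorder $\preceq$ on $X$ such that each point is least in some neighborhood of itself. Its initial segments are therefore closed. Its equivalence classes are *levels*. Write $L_v=\{x:x\preceq v\}$. In a presentation, the classes at $e$ are the non-empty sets $K_e\cap\varphi^{-1}(L_v)$, so worst cases are taken over worlds of at most a given complexity. The *razor* of the grading gives $A$ at $e$ iff $X_e$ has least points and they all lie in $A$. Otherwise it gives '?'.

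A *simplicity ranking* is a grading such that, for each $v$,
$$\{x:x\prec v\}=\partial\{x:x\preceq v\}.\tag{S}$$
In words, $x$ is simpler than $v$ iff the answer true at $x$ can never be verified at $x$, even on the assumption that the truth is no more complex than $v$. The equation mentions neither strategies nor presentations.

**Proposition 6 (the equation implies efficiency)** *In every presentation, the razor of a simplicity ranking is a solution, and the ranking's classes vindicate it. A class with $n+1$ levels has depth $n$, and a class with infinitely many levels has infinite depth. For each solution $\sigma$ and node $e$, the following are equivalent:*

1. *$\sigma$ obeys the razor at every $e'\ge e$ such that $X_{e'}$ has least points;*
2. *$\sigma$ is efficient from $e$ onward;*
3. *$\sigma$ is never weakly beaten from $e$ onward.*

For the converse, one must set aside distinctions drawn entirely within one answer. Call a grading *irredundant* iff, whenever $x\prec v$, the interval $\{u:x\preceq u\preceq v\}$ meets at least two answers.

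**Proposition 7 (efficiency implies the equation)** *A grading is a simplicity ranking iff it is irredundant and, in the full presentation, its razor is a solution vindicated by its classes.*

It remains to solve (S). Put $X^0=X$ and $X^{\alpha+1}=\partial X^\alpha$, taking intersections at limits. The sequence stabilizes at a closed set $P$, the *kernel*. The *rank* of $x\notin P$ is the $\alpha$ with $x\in X^\alpha-X^{\alpha+1}$.

**Proposition 8 (existence and uniqueness)** *The following are equivalent:*

1. *the problem is solvable in the presentation by some countable base;*
2. *$X$ is covered by countably many closed sets, each included in an answer;*
3. *$X$ has a simplicity ranking.*

*Suppose that these hold. Every simplicity ranking puts $P$ first and orders the remaining points by decreasing rank. Each point of $P$ is the sole simplest point in some simplicity ranking. The ranking is unique iff $P=\emptyset$, which is so whenever $X$ is completely metrizable.*

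The equivalence of (1) and (2) is the standard characterization of solvability (cf. Baltag et al. 2016). The contribution is (3) and the claims that follow it.

For example, ask which coordinates of a vector in $\mathbb R^k$ are non-zero. The number of non-zero coordinates satisfies (S). So counting free parameters is the only irredundant grading for which the efficiency theorem holds in every presentation.

The total number of events satisfies (S) in the effect accounting problem. It also does so when the question asks for the parity of that number or for the times of the events, both of which Kelly excludes. In each case one additional, late event changes the answer, whereas a world with $n$ events is isolated among those with at most $n$. The kernel is the whole space in these problems, so they have other simplicity rankings too.

## 8 Conclusion

The strong, stable Ockham efficiency theorem requires only solvability. Its invariant version requires exactly the existence of a symmetric solution. On separable metrizable spaces, one ranking of the possibilities serves for all presentations of the data.

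The results also mark a limit of the efficiency argument. Outside the kernel, efficiency determines simplicity. Within the kernel it does not, since any point can be ranked first. Kelly's "neffects", which adapt Goodman (1983), anticipate this freedom in the parity problem. Further constraints, such as invariance, are needed to choose among the rankings there. Computability and statistical data have not been considered.

## 10 Appendix: Proofs of Propositions

The lemmas are proved in section 11 and use none of the propositions.

**Proof of proposition 1.** By lemma 5 there is a taut solution $\tau$. Let the effects be the nodes at which it retracts. By lemma 4, they form a system of effects with razor $\tau$, and each non-empty $C_e(n)$ has depth $n$ and is fitted by $\tau$ at $e$. This gives (1). Lemma 2 gives (2) and (3), since the rival in lemma 2.2 is the same for all classes. In (4), $\tau$ achieves $n$, and by lemma 1 no solution does better. ⊣

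**Proof of proposition 2.** Apply lemma 5 to a $G$-symmetric solution. The resulting taut solution is $G$-symmetric, so its set of retractions is $G$-invariant. Conversely, the razor of a $G$-invariant system is $G$-symmetric. It agrees with any strongly Ockham strategy wherever that strategy gives an answer. So if a strongly Ockham solution exists, the razor is a $G$-symmetric solution. ⊣

**Proof of proposition 3.** Sufficiency follows from lemma 2 and the fact that all solutions tie on classes of infinite depth.

For necessity, let $C$ be a class at $e$ of finite depth $n$. By lemma 3, some rival $\mu$ of $\tau$ fits $C$ at $e$. Coordinate $t_{n+1}$ of $\lambda(\mu,C)$ is at most $|e|$. Since $\tau$ obeys itself, (V1) gives the same bound for $\tau$, which is (F1).

Suppose that $\partial^nC\subseteq A$ for an answer $A\ne\tau(e)$. Then $\mu(e)=A$, so $\mu$ disobeys $\tau$ at $e$. But $\mu$ obeys itself and fits $C$, so no rival does strictly better on $C$, by lemma 2.1. That contradicts (V2). Hence (F2) holds. ⊣

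**Proof of proposition 4.** The proof of proposition 1 shows that (1) implies (2). Given (2), the classes $C_e(n)$ cover $K_e$ and vindicate $\tau$. They have finite depth by property (4) and lemma 1. So (3) holds.

Assume (3). By proposition 3, $\tau$ fits every class of finite depth. Classes at $e$ have depth at most $d(e)$, so (F1) gives (T2).

Let $n\le d(e)$ be finite. By lemma 1, $\tau$ retracts at least $n$ times after $e$ in some world of $K_e$. That world lies in a class $C$ of finite depth $m$, and $m\ge n$ by (F1). If $\tau$ retracted after $e$ along some $w\in\partial^mC$, then lemma 1, applied beyond that retraction, would give a world of $C$ with at least $m+1$ retractions after $e$. Hence $\emptyset\ne\partial^mC\subseteq Q_e(n)$, and (F2) gives (T1).

Finally, let $\tau$ be taut and let $n=d(e)$ be finite. If $K^n\cap K_e\subseteq A$, then $\tau(e)=A$ by (T1). If $\tau(e)=A$ and some $w\in K^n\cap K_e$ lies outside $A$, then lemma 1 yields $n+1$ retractions after $e$, contrary to (T2). ⊣

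**Proof of proposition 5.** Fix $0<\varepsilon<1/2$. Let $\sigma$ give the answer whose chance exceeds $1-\varepsilon$ if there is one, and '?' otherwise. Then $\sigma$ is a solution.

Choose $w\in\partial^nC_e(n)$. For the second claim, choose it outside $A$, using (F2). Apply lemma 1 with $m>|e|$ to get $v\in C_e(n)$ and stages $k_0<\cdots<k_n$. Between $k_i$ and $k_{i+1}$, the chance of $\sigma(v|k_i)$ falls by more than $1-2\varepsilon$. If $w\notin A$, the chance of $A$ also falls by at least $p_e(A)-\varepsilon$ between $|e|$ and $k_0$. Add these drops and let $\varepsilon\to0$. ⊣

**Proof of proposition 6.** Let $\tau$ be the razor. By (S), $x\notin\partial L_x$. So each $x$ has an open neighborhood $U$ in which it is least and for which $U\cap L_x\subseteq T_x$. If $\varphi(w)=x$, then eventually $x\in X_{w|i}\subseteq U$, and then $\tau(w|i)=T_x$. Thus $\tau$ is a solution.

Let $C=K_e\cap\varphi^{-1}(L_v)$ be a class. Then $\partial^kC=K_e\cap\varphi^{-1}(\partial^kL_v)$. By lemma 6, each application of $\partial$ removes the top remaining level, if there is one, and nothing else. This proves the claims about depth.

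Suppose that $C$ has $n+1$ levels. Then $\varphi(\partial^nC)$ is the set of least points of $X_e$, so (F2) holds. Along a world of $C$, each $X_{e'}$ with $e'\ge e$ has least points, and they lie in one of those $n+1$ levels. That level never falls. While it stays fixed, the set of least points can only shrink, so $\tau$ does not retract. Thus (F1) holds, and proposition 3 gives vindication.

Every $e'\ge e$ along a world in a class of finite depth has least points, so (1) implies (2) by lemma 2.1. Clearly (2) implies (3). If $X_{e'}$ has least points, there is a class of depth $0$ at $e'$. So a solution that disobeys there is weakly beaten there, by (V2). Hence (3) implies (1). ⊣

**Proof of proposition 7.** In a simplicity ranking, $x\prec v$ implies that $x$ is a limit of points $u\in L_v-T_x$, and those near $x$ satisfy $x\preceq u$. So the ranking is irredundant, and proposition 6 gives the rest.

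Conversely, suppose that the grading is irredundant and that its razor $\tau$ is a vindicated solution in the full presentation. By proposition 3, $\tau$ fits every class of finite depth. Since $\tau$ converges, each $x$ has an open neighborhood $U_x$ in which it is least and for which $U_x\cap L_x\subseteq T_x$. So $x\notin\partial L_x$. As $L_v$ is closed, it follows that $\partial L_v\subseteq\{x:x\prec v\}$. The reverse inclusion takes two steps.

*Step 1: if $x\prec u$ and $T_x\ne T_u$, then $x\in\partial L_u$.* Otherwise, shrink $U_x$ so that $U_x\cap L_u\subseteq T_x$. Let $e$ be the node whose only entry is $U_x\cup U_u$. The set $\partial L_u$ misses both neighborhoods, so the class at $e$ determined by $L_u$ has depth $0$. But $\tau(e)=T_x$. So $\tau$ retracts after $e$ in any world of $K_e$ that presents $u$, contrary to (F1).

*Step 2: if $x\prec v$, then $x\in\partial L_v$.* Suppose not. By step 1 and monotonicity, every $u$ with $x\prec u\preceq v$ lies in $T_x$. So irredundancy provides $y$ on the level of $x$ with $T_y\ne T_x=T_v$. By step 1, $y\in\partial L_v$.

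Shrink $U_x$ so that $U_x\cap L_v\subseteq T_x$, and let $e$ have the single entry $U_x\cup U_y$. The set $\partial L_v$ misses $U_x$. It also misses the open set $X-L_y$, because $L_v-L_y\subseteq T_x$. Therefore
$$y\in X_e\cap\partial L_v\subseteq U_y\cap L_y\subseteq T_y.$$
Since $\partial L_v$ is closed, $X_e\cap\partial^2L_v=\emptyset$. So the class at $e$ determined by $L_v$ has depth $1$, and (F2) gives $\tau(e)=T_y$. But $x$ is least in $X_e$ and lies outside $T_y$. Contradiction. ⊣

**Proof of proposition 8.** (3) implies (1) by proposition 6.

That (1) implies (2) is the locking argument of Blum and Blum (1975). Let $\sigma$ be a solution, and put
$$F_e=X_e-\bigcup\{X_{e'}:e'\ge e,\ \sigma(e')\ne\sigma(e)\}.$$
If $x\in F_e$, then $\sigma$ is constant from $e$ onward in any world of $K_e$ presenting $x$, so $\sigma(e)=T_x$. If some $x$ lay in no $F_e$, one could alternate changes of output with passage to smaller basic neighborhoods of $x$, producing a world in which $\sigma$ diverges. So the countably many sets $F_e$ cover $X$. Each is a difference of open sets, and hence a countable union of closed sets.

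Assume (2), with closed sets $F_0,F_1,\ldots$. If $P\ne\emptyset$, choose any $p\in P$ and put $Y_0=\{p\}$, so that $\partial Y_0=\emptyset$. By lemma 7, recursively choose closed $Y_{n+1}\subseteq P$ with
$$Y_n\cup(F_n\cap P)\subseteq Y_{n+1},\qquad \partial Y_{n+1}=Y_n.$$
Each $Y_n$ has depth $n$, so the recursion continues, and $\bigcup_nY_n=P$.

Order the points $x\in P$ by the least $n$ with $x\in Y_n$. After them put the points outside $P$, by decreasing rank. For each $v$, the pair $(L_v,\{x:x\prec v\})$ is one of
$$(Y_0,\emptyset),\qquad (Y_{n+1},Y_n),\qquad (X^\alpha,X^{\alpha+1}).$$
The second member is always closed, so the preorder is a grading. It is always the derivative of the first, so (S) holds. This proves (3), with $p$ the sole simplest point when $P\ne\emptyset$.

Now take any simplicity ranking. By lemma 6 and transfinite induction, each $X^\alpha$ is an initial segment, and $X^\alpha-X^{\alpha+1}$ is its top level or is empty. So $L_x=X^\alpha$ whenever $x$ has rank $\alpha$. Hence the ranking puts $P$ first and orders the rest by decreasing rank, and it is unique if $P=\emptyset$. If $P\ne\emptyset$, then $P=\partial P$ has at least two points, so there are at least two rankings.

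Finally, each $F_n\cap P$ is nowhere dense in $P$, by lemma 7. If $X$ is completely metrizable, then so is $P$, and the Baire category theorem gives $P=\emptyset$. ⊣

## 11 Appendix: Lemmas

Lemmas 1 and 2 adapt Kelly's forcing and comparison arguments to arbitrary classes.

**Lemma 1 (forcing)** *Let $\sigma$ be a solution, let $w\in\partial^nC$, and let $m<\omega$. There are $v\in C$ and stages $m\le k_0<\cdots<k_n$ such that:*

1. *$v|k_0=w|k_0$ and $\sigma(v|k_0)=T_w$;*
2. *the outputs $\sigma(v|k_i)$ are answers, consecutive ones differ, and each is given at least $m$ times along $v$.*

*In particular, $\sigma$ retracts at least $n$ times after stage $k_0$. If $n\ge1$, it commits at least $m$ errors in $v$.*

**Proof.** Choose $k_0\ge m$ such that, along $w$, $\sigma$ gives $T_w$ at $k_0$ and has done so at least $m$ times. If $n=0$, take $v=w$. Otherwise there is $u\in\partial^{n-1}C-T_w$ extending $w|k_0$. Apply the induction hypothesis to $u$, with $k_0+1$ in place of $m$, to obtain $v$ and $k_1,\ldots,k_n$. For the claim about errors, at least one of two distinct answers is false. ⊣

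**Lemma 2 (comparison on one class)** *Let solution $\tau$ fit $C$ at $e$, and let $\sigma$ be a solution.*

1. *If $\sigma$ obeys $\tau$ at each $e'\ge e$ with $K_{e'}\cap C\ne\emptyset$, then $\lambda(\sigma,C)\le\lambda(\sigma',C)$ for every rival $\sigma'$ at $e$.*
2. *If $\sigma$ disobeys $\tau$ at $e$, then $\lambda(\sigma^*,C)<\lambda(\sigma,C)$, where the rival $\sigma^*$ equals $\tau$ at nodes $\ge e$ and equals $\sigma$ elsewhere.*

**Proof.** Let $n$ be the depth of $C$ and let $j=|e|$. Say that a retraction is *due* iff $\sigma(e_-)$ is an answer other than $\tau(e)$. List the stages of the retractions of $\sigma$ before $e$, then $j$ if a retraction is due, and then $n$ copies of $\omega$. Let $b$ be this list, reversed and padded with zeros. Note that inserting or postponing retractions never lowers a coordinate $t_i$.

(1) By obedience, $\sigma$ retracts at $e$ iff a retraction is due. Suppose that it retracts $A$ at some $e'>e$ along a world of $C$. Then $\tau(e'_-)=A$ by the first clause of obedience, and $\tau(e')\ne A$ by the second. So $\tau$ retracts there too. By (F1), the time coordinates of $\lambda(\sigma,C)$ are at most $b$.

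Choose $w\in\partial^nC$. If a retraction is due, choose it outside $\sigma(e_-)$, using (F2). Apply lemma 1 to $\sigma'$ with $m>j$. In the resulting world of $C$, the rival shares the retractions of $\sigma$ before $e$. If a retraction is due, it retracts at some stage in $[j,k_0]$. It also retracts $n$ times after $k_0\ge m$. Since $m$ is arbitrary, the time coordinates of $\lambda(\sigma',C)$ are at least $b$.

If $n\ge1$, the rival's error bound is $\omega$, by lemma 1. If $n=0$, then $\tau$ never retracts after $e$ in a world of $C$, so every answer it gives there from $e$ onward is true. Then all errors of $\sigma$ in that world precede $e$, and the rival shares them.

(2) The strategy $\sigma^*$ is a solution that obeys $\tau$ from $e$ onward. By (1), $\lambda(\sigma^*,C)\le\lambda(\sigma,C)$, and the time coordinates of $\lambda(\sigma^*,C)$ are at most $b$. It suffices to show that coordinate $t_{n+1}$ of $\lambda(\sigma,C)$ exceeds $b_{n+1}$.

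Suppose that $\sigma(e)$ is an answer $A\ne\tau(e)$. By (F2) there is $w\in\partial^nC-A$. Lemma 1 gives a world of $C$ in which $\sigma$ retracts at least $n+1$ times after $e$. So $t_{n+1}>j\ge b_{n+1}$.

Otherwise, $\sigma(e_-)=\tau(e)\in\Pi$ and $\sigma(e)=\text{?}$. Then $\sigma$ retracts at $e$ although no retraction is due, and lemma 1 supplies $n$ later retractions. So $t_{n+1}\ge j>b_{n+1}$. ⊣

**Lemma 3 (fitting a single class)** *Let $\tau$ be a solution and let $C\subseteq K_e$ have finite depth $n$. Some rival $\mu$ of $\tau$ at $e$ fits $C$ at $e$.*

**Proof.** For $e'\ge e$ with $C\cap K_{e'}\ne\emptyset$, let $\delta(e')\le n$ be the largest $k$ such that $\partial^kC$ meets $K_{e'}$. Let $\mu(e')$ be the answer that includes $K_{e'}\cap\partial^{\delta(e')}C$, or '?' if there is none. At all other nodes let $\mu=\tau$.

Along a world outside $\overline C$, $\mu$ eventually agrees with $\tau$. Along $w\in\overline C$, $\delta$ is non-increasing and has a final value $k$. Then $w\notin\partial^{k+1}C$, so eventually $K_{w|i}\cap\partial^kC\subseteq T_w$. Thus $\mu$ is a solution. In a world of $C$, it retracts after $e$ only when $\delta$ drops, which gives (F1). Condition (F2) holds by definition. ⊣

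**Lemma 4 (taut solutions determine effects)** *Let $\tau$ be taut. The nodes at which it retracts form a system of effects with razor $\tau$. Each non-empty $C_e(n)$ has depth $n$, and $\tau$ fits it at $e$.*

**Proof.** A solution retracts finitely often in each world, and $C_e(0)=Q_e(0)$ is non-empty by (T1). If $\tau(e)=A\in\Pi$, then $C_e(0)\subseteq A$ by convergence. The converse holds by (T1). So $\tau$ is the razor.

Next we show, by induction on $n$ and for all $e$ at once, that
$$Q_e(n)\subseteq\partial^nC_e(n).\tag{1}$$
The case $n=0$ is immediate. Let $w\in Q_e(n+1)$, and take any $k\ge|e|$ so large that $\tau(w|k)=T_w$. Since $w\in K^{n+1}$, some $v\in K^n-T_w$ extends $w|k$. Let $f$ be the first node after $w|k$ at which $\tau$ retracts along $v$. Then $\tau(f)\ne T_w$ and $d(f)\ge n$. By (T1), there is $u\in Q_f(n)-T_w$.

The node $f$ is the only effect in $(e,f]$, so $C_f(n)\subseteq C_e(n+1)$. By induction and monotonicity, $u\in\partial^nC_e(n+1)$. Since $u$ extends $w|k$ and $k$ is arbitrarily large, $w\in\partial^{n+1}C_e(n+1)$. This proves (1).

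Let $C_e(n)\ne\emptyset$. Then $n\le d(e)$ by (T2). So the depth of $C_e(n)$ is at least $n$, by (T1) and (1). It is at most $n$ by lemma 1, because $\tau$ retracts exactly $n$ times after $e$ in each of its worlds. That also gives (F1). Finally, (T1) and (1) give (F2). ⊣

**Lemma 5 (tightening)** *From any solution $\sigma$ one can construct a taut solution $\tau$. If $\sigma$ is $G$-symmetric, so is $\tau$.*

**Proof.** Call $e$ *bounded* iff $d(e)<\omega$. Put $K^\omega=\bigcap_nK^n$. A node is *labeled* by a strategy iff the strategy gives an answer there. We start with a cautious labeling and add labels by transfinite recursion.

*Initial stage.* For bounded $e$, let $\tau_0(e)=A$ iff $K^{d(e)}\cap K_e\subseteq A$. For unbounded $e$, let $\tau_0(e)=A$ iff there is $w\in K^\omega\cap K_e$ along which $\sigma$ gives $A$ from $e$ onward. Leave the other nodes unlabeled.

Then $\tau_0$ is a solution. Along $w\in K^\omega$, it is correct once $\sigma$ has converged. If $w\in K^n-K^{n+1}$, then for large $i$ the set $K_{w|i}$ misses the closed set $K^{n+1}$, and $K^n\cap K_{w|i}\subseteq T_w$.

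Labels will never be changed or removed, and no bounded node will acquire one. So every later $\tau_\alpha$ is also a solution, and it has the following property.

**(B)** If $e$ is bounded and $v\in K^{d(e)}\cap K_e$, then along $v$ from $e$ onward, $d$ is constant and the only label is $T_v$. There is no retraction after $e$ along $v$.

We also maintain the following invariant.

**(W)** If $\tau_\alpha(e)=A\in\Pi$, then for each finite $n\le d(e)$ there is $w\in K^n\cap K_e$ along which $\tau_\alpha$ gives $A$ from $e$ onward.

At stage $0$, (W) holds at bounded nodes by (B). At unbounded nodes it holds because the world that witnesses a label also witnesses the labels of its later initial segments. Once (W) holds at a node, adding labels cannot disturb it.

*Successor stage.* Let $e$ be unlabeled by $\tau_\alpha$. An *exit* of $e$ is a labeled node $f>e$ such that all nodes in $[e,f)$ are unlabeled. Every world of $K_e$ passes through an exit. So if $e$ is unbounded, then for each finite $n$ it has an exit $f$ with $d(f)\ge n$.

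Say that an unbounded, unlabeled $e$ is *committed to* $A$ iff, for some finite $n_0$, all its exits $f$ with $d(f)\ge n_0$ are labeled $A$. There is at most one such $A$. Obtain $\tau_{\alpha+1}$ by simultaneously labeling each committed node with the answer to which it is committed.

To check (W) at such an $e$, it suffices to consider $n\ge n_0$. Choose an exit $f$ with $d(f)\ge n$. By (W) at $f$, there is $w\in K^n\cap K_f$ labeled $A$ from $f$ onward. Let $g\in[e,f)$. Every exit of $g$ is an exit of $e$.

Suppose that $g$ were bounded. Since it is unlabeled, some $v\in K^{d(g)}\cap K_g$ lies outside $A$. By (B), the exit along $v$ has label $T_v\ne A$ and depth $d(g)\ge d(f)\ge n_0$. That is impossible. So $g$ is unbounded, and it is committed to $A$. Hence $\tau_{\alpha+1}$ gives $A$ along $w$ from $e$ onward, as required.

*Conclusion of the construction.* At limit stages take the union of the labelings. The process stabilizes at a solution $\tau$ that satisfies (B) and (W) and has no committed nodes.

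After a bounded node, $\tau$ retracts only when $d$ drops. That gives (T2), which is trivial at unbounded nodes. For (T1), let $n\le d(e)$ be finite.

- If $e$ is labeled, then (W) provides a world of $Q_e(n)$, and it lies in $\tau(e)$ by convergence.
- If $e$ is bounded and unlabeled, then by (B), $Q_e(n)$ includes $K^{d(e)}\cap K_e$, which is included in no answer.
- If $e$ is unbounded and unlabeled, let $A$ be any answer. Since $e$ is not committed to $A$, it has an exit $f$ with $d(f)\ge n$ and label $B\ne A$. By (W) at $f$, there is a world in $Q_e(n)\cap B$.

So $\tau$ is taut. Recodings preserve the tree, the partition, and the sets $K^n$. Hence each stage is $G$-symmetric if $\sigma$ is. ⊣

**Lemma 6 (removing the top level)** *Let $I$ be an initial segment of a simplicity ranking, and let $U$ be open. Then $U\cap\partial I$ consists of the points of $U\cap I$ that are not greatest in $U\cap I$. In particular, $\partial I$ is an initial segment.*

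**Proof.** Since $I$ is closed, $\partial I\subseteq I$. Let $x\in U\cap I$. If $x\prec v$ for some $v\in U\cap I$, then $x\in\partial L_v\subseteq\partial I$. Otherwise $U\cap I\subseteq L_x$. Then $x\notin\partial I$, by locality and because $x\notin\partial L_x$. For the last claim take $U=X$. ⊣

**Lemma 7 (adding a level)** *Let $Y\subseteq P$ be closed, non-empty, and of finite depth. Let $F\subseteq P$ be closed and included in an answer. Then $Y$ and $F$ are nowhere dense in $P$, and there is a closed $Z$ with $Y\cup F\subseteq Z\subseteq P$ and $\partial Z=Y$.*

**Proof.** Since $P=\partial P$, each non-empty, relatively open $O\subseteq P$ satisfies $O\subseteq\partial O$. So $O$ meets two answers and has infinite depth. Now $Y$ has finite depth and $\partial F=\emptyset$, so neither includes such an $O$. Both are therefore nowhere dense, and $H=P-(Y\cup F)$ is open and dense in $P$.

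Fix a compatible metric, and a sequence $y_1,y_2,\ldots$ in $Y$ each of whose tails is dense in $Y$. Choose $a_k,b_k\in H$ within $1/k$ of $y_k$ and in different answers. Let $D$ be the set of all these points, and put $Z=Y\cup F\cup D$. Each point outside $Y$ has a neighborhood that misses $Y$ and contains only finitely many points of $D$. Hence $Z$ is closed, and $\partial Z\subseteq Z$.

Every neighborhood of a point $y\in Y$ contains some pair $a_k,b_k$, and at least one of the two lies outside $T_y$. So $Y\subseteq\partial Z$. Each point of $D$ is isolated in $Z$. Each point of $F-Y$ has a neighborhood in which $Z$ coincides with $F$, and so lies within one answer. Thus no point of $Z-Y$ belongs to $\partial Z$. ⊣
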